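\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ad}{\mathcal{A}^{\downarrow}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Id}{Id}

\title{The exact number of function evaluations needed to approximate Hessian-vector and tensor-vector products}
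\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the least number of function evaluations from which a Hessian-vector product in $\R^n$, $n\ge2$, can be approximated with a given order of accuracy. Jarry-Bolduc and Planiden obtained order 1 with $2n+1$ evaluations and order 2 with $4n-1$. We prove that the minimum is $2n+1$ for order 1 and $N(2n-1)$ for every order $N\ge2$, and we give a formula that attains it, with an error bound. We also find the minimum for several products at once, for products of the order-$P$ derivative with $P-1$ vectors, and for a row, the diagonal and the off-diagonal part of the Hessian. This confirms two counts conjectured by the same authors and corrects two others. When function values are noisy, our counts are the exact thresholds for attaining the optimal error rate, even for adaptive and randomized methods.
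\end{abstract}

\section{Introduction}\label{sec:intro}

Many optimization methods use the Hessian of a function $f:\R^n\to\R$ only through Hessian-vector products (HVPs) $\nabla^2f(x^0)v$. Newton methods with an iterative linear solver are the standard example \cite{NW}. In the same way, third-order methods can be implemented with products $\nabla^3f(x^0)[v,v]$ \cite{Nes}. In derivative-free optimization \cite{CSV}, such quantities must be approximated from function values, and the cost of an approximation is the number of values it uses.

Hare, Jarry-Bolduc and Planiden \cite{HJP} introduced the generalized simplex Hessian (GSH) and the generalized centered simplex Hessian (GCSH), which are accurate to orders 1 and 2; see \cite{CHR} for a recent comparison with other quadratic models. In \cite[Section 4]{JP}, Jarry-Bolduc and Planiden show that an HVP can be approximated by the GSH with $2n+1$ evaluations and by the GCSH with $4n-1$. They also conjecture the minimal counts, at orders 1 and 2, for a row and for the off-diagonal entries of the Hessian \cite[Sections 3.2 and 3.3]{JP}, and they propose a formula for order-$P$ derivatives. That paper contains no lower bound, and we know of no later determination of these minima. The minimal formulas of Davydov and Schaback \cite{DS1} answer a different question, as they minimize a seminorm of the weights on given points.

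The closest lower bounds come from algebra, because a difference formula yields a decomposition of monomials into powers of linear forms (a Waring decomposition). For one monomial, the shortest decomposition over the complex numbers was found by Carlini, Catalisano and Geramita \cite{CCG}, and the real case is studied in \cite{BCG,CKOV}. Fang and Zeng \cite{FZ} use such decompositions to write one mixed derivative through the fewest directional derivatives. An HVP has $n$ components that may share sample points, so it leads to the simultaneous Waring problem. This problem is treated for binary forms in \cite{GJM} and for special collections of monomials by Carlini and Ventura \cite{CV}. Their collections do not include the one arising from an HVP, and for large $n$ their general lower bound gives only about half of the true count (see Section~\ref{sec:below}).

The main goal of this paper is to find the exact cost of an HVP in every dimension and at every order of accuracy (Theorem~\ref{thm:hvp}), and to do the same for order-$P$ derivatives and several vectors (Theorem~\ref{thm:tensor}). A second goal is to decide the conjectures of \cite{JP}. Table~\ref{tab} lists the results. At order 2, our HVP formula saves just one evaluation over \cite{JP}. The larger part of the contribution is the proof that no further saving is possible, at this or any other order.

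\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Quantity & Order 1 & Order $N\ge2$ & Order 2 in \cite{JP}\\
\hline
One HVP & $2n+1$ & $N(2n-1)$ & $4n-1$\\
$r<n$ independent HVPs & $\frac12(r+1)(2n-r+2)$ & $\frac N2(r+1)(2n-r)$ & --\\
$\nabla^Pf(x^0)[v,\dots,v]\in\R^n$ & $Pn+1$ & $N(P(n-1)+1)$ & --\\
One row & $2n+1$ & $N(2n-1)$ & $4n+1$\\
Off-diagonal entries & $\binom{n+1}{2}+1$ & $N\left(\binom n2+1\right)$ & $n^2+n+1$\\
Diagonal entries & $2n+1$ & $Nn+1$ & $2n+1$\\
\hline
\end{tabular}
\caption{Exact minimal numbers of function evaluations for $n\ge2$, and the counts of \cite{JP}.}
\label{tab}
\end{table}

Section~\ref{sec:prel} fixes the notation and defines the quantity to be minimized. Section~\ref{sec:bounds} proves a general lower bound and a general construction. These are applied to HVPs in Section~\ref{sec:hvp}, to subsets of Hessian entries in Section~\ref{sec:entries}, and to order-$P$ derivatives in Section~\ref{sec:tensor}. Section~\ref{sec:adaptive} extends the lower bounds to adaptive and randomized sampling. Section~\ref{sec:conclusion} summarizes the results and lists open questions.

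\section{Preliminaries}\label{sec:prel}

In this section, we make precise what it means for a set of sample points to provide order-$N$ accuracy. Throughout, $n\ge2$, $P\ge2$ and $N\ge1$ are integers, $x^0\in\R^n$ is the point of interest, and $e^1,\dots,e^n$ is the standard basis. Vectors carry the Euclidean norm, and the symmetric tensor $\nabla^df(x)$ carries the induced multilinear norm. Inserting $d-1$ vectors in this tensor gives a vector $\nabla^df(x)[v^1,\dots,v^{d-1}]\in\R^n$.

Suppose that $f$ is $C^{d+1}$ on an open set containing a closed ball centered at $x^0$. Let $L_{\nabla^df}$ be the Lipschitz constant of $\nabla^df$ on that ball, and let $T_d$ be the Taylor polynomial of degree $d$ of $u\mapsto f(x^0+u)$ at $0$. For $x^0+u$ in the ball, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|f(x^0+u)-T_d(u)|\le\frac{L_{\nabla^df}}{(d+1)!}\|u\|^{d+1}.
\end{equation}
We write $\F_d$ for the set of $f\in C^d(\R^n)$ with $\|\nabla^jf(x)\|\le1$ for all $x$ and all $0\le j\le d$. We fix a smooth function $\chi:\R^n\to[0,1]$ that equals 1 near the origin and vanishes outside the unit ball.

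The real polynomials on $\R^n$ of degree at most $d$ form the space $\Pi_d$, and the homogeneous ones of degree $d$ form $\Hh_d$. We use multi-index notation and write $[p]_\beta$ for the coefficient of $x^\beta$ in $p$. If $M$ is a space of polynomials and $X$ is a finite set, then $M|_X\subseteq\R^X$ is the space of restrictions to $X$.

\begin{definition}[Target]
A \emph{target of order $P$} is a non-zero linear function $\D f(x^0)$ of the tensor $\nabla^Pf(x^0)$, with values in a Euclidean space. A non-empty set $\A$ of multi-indices $\alpha$ with $|\alpha|=P$ is identified with the target $(\partial^\alpha f(x^0))_{\alpha\in\A}$. For such a set, $\Ad$ consists of the multi-indices $\beta$ such that $\beta\le\alpha$ componentwise for some $\alpha\in\A$.
\end{definition}

\begin{definition}[Order-$N$ stencil]\label{def:stencil}
Let $\D$ be a target of order $P$. A finite set $X\subset\R^n$ is an \emph{order-$N$ stencil} for $\D$ if there are a constant $\kappa$ and maps $E_h$ such that
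\[
\left\|E_h\big((f(x^0+hx))_{x\in X}\big)-\D f(x^0)\right\|\le\kappa h^N
\]
for all sufficiently small $h>0$, uniformly over $f\in\F_{P+N}$. The least cardinality of an order-$N$ stencil is denoted by $\mu_N(\D)$.
\end{definition}

The maps $E_h$ need not be linear. The definition covers the GSH and the GCSH when all matrices of directions are shrunk by a common factor, as recommended in \cite{JP}. Sample sets whose shape is not fixed are considered in Section~\ref{sec:adaptive}.

The link between order of accuracy and exactness on polynomials is standard; see, for instance, \cite{DS2}. We need it in the following form.

\begin{lemma}\label{lem:exact}
Let $\D$ be a target of order $P$ and let $X\subset\R^n$ be finite. The following are equivalent.
\begin{enumerate}
\item[(i)] The set $X$ is an order-$N$ stencil for $\D$.
\item[(ii)] Every $p\in\Pi_{P+N-1}$ that vanishes on $X$ satisfies $\D p(0)=0$.
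\item[(iii)] There are vectors $w_x$ with $\sum_{x\in X}w_xp(x)=\D p(0)$ for all $p\in\Pi_{P+N-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (i), and let $p$ be as in (ii). The coefficients of $h^{P+N-1}p(x/h)$ are bounded for $0<h\le1$. Hence, for some $c>0$ independent of $h$, the function
\[
f_h(x^0+x)=c\,h^{P+N-1}p(x/h)\chi(x)
\]
belongs to $\F_{P+N}$. Both $f_h$ and $-f_h$ vanish at the sample points, so $E_h$ returns the same vector for both. Therefore $ch^{N-1}\|\D p(0)\|=\|\D f_h(x^0)\|\le\kappa h^N$. Letting $h\to0$ gives (ii).

Statement (ii) says that $p\mapsto\D p(0)$ factors through the restriction map $\Pi_{P+N-1}\to\R^X$, which gives (iii). If (iii) holds, then $h^{-P}\sum_xw_xf(x^0+hx)$ satisfies Definition~\ref{def:stencil} by \eqref{eq:taylor}.
\end{proof}

By (ii), the number $\mu_N(\D)$ depends only on the kernel of $\D$, and it is unchanged by an invertible linear change of variables. For example, every HVP with $v\ne0$ has the same cost as the target $\A=\{e^1+e^j:1\le j\le n\}$.

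\section{Bounding the number of function evaluations}\label{sec:bounds}

In this section, we develop the two tools used in the rest of the paper. The first bounds $\mu_N$ from below by a count of monomials. The second builds an order-$N$ stencil out of $N$ scaled copies of one set of directions.

\subsection{Bounding from below}\label{sec:below}

A stencil for $\A$ also determines some coefficients of lower degree.

\begin{lemma}\label{lem:descent}
Let $X$ be an order-$N$ stencil for $\A$ and let $\beta\in\Ad$. If $p\in\Pi_{|\beta|+N-1}$ vanishes on $X$, then $[p]_\beta=0$.
\end{lemma}

\begin{proof}
Choose $\alpha\in\A$ with $\beta\le\alpha$. The polynomial $x^{\alpha-\beta}p$ lies in $\Pi_{P+N-1}$ and vanishes on $X$. By Lemma~\ref{lem:exact}, $[p]_\beta=[x^{\alpha-\beta}p]_\alpha=0$.
\end{proof}

Order 1 is now settled by the usual dimension count.

\begin{proposition}\label{prop:one}
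For every $\A$, we have $\mu_1(\A)=|\Ad|$.
\end{proposition}

\begin{proof}
Let $X$ be an order-1 stencil. If a non-trivial combination of the monomials $x^\beta$, $\beta\in\Ad$, vanished on $X$, a term of highest degree would contradict Lemma~\ref{lem:descent}. So these monomials are linearly independent on $X$, and $|X|\ge|\Ad|$. Conversely, for $p\in\Pi_P$ and $\alpha\in\A$, forward differences give
\begin{equation}\label{eq:forward}
\partial^\alpha p(0)=\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom{\alpha}{\beta}p(\beta).
\end{equation}
Thus $\Ad$, viewed as a subset of $\R^n$, is an order-1 stencil.
\end{proof}

The next theorem is the key to all higher orders. For $J\subseteq\{1,\dots,n\}$, we write $|\beta|_J=\sum_{j\in J}\beta_j$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\A$ be a target of order $P$. Let $J\subseteq\{1,\dots,n\}$, possibly empty, be such that $|\alpha|_J\le1$ for all $\alpha\in\A$. Define
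\[
\B=\{\beta\in\Ad:|\beta|_J=1\},\qquad \E=\{\alpha\in\A:|\alpha|_J=0\}.
\]
Then every order-$N$ stencil $X$ for $\A$ satisfies
\[
|X\setminus\{0\}|\ge N(|\B|+|\E|).
\]
\end{theorem}

\begin{proof}
Split $X\setminus\{0\}$ into
\[
X'=\{x\in X:x_j\ne0\text{ for some }j\in J\},\qquad X''=X\setminus(X'\cup\{0\}).
\]
Choose a linear form $\ell$ in the variables $x_j$, $j\in J$, with no zero in $X'$ (take $\ell=0$ if $J$ is empty). Choose a linear form $\lambda$ with no zero in $X''$. Generic forms have these properties. For $d\ge0$, define
\begin{align*}
G_d&=\Span\{x^\beta:|\beta|\le d,\ |\beta|_J\ge1\}, & g_d&=\dim G_d|_X,\\
M_d&=G_d+\Span\{x^\beta:P\le|\beta|\le d\}, & m_d&=\dim M_d|_{X'},\\
K_d&=\{p\in M_d:p\text{ vanishes on }X'\}, & k_d&=\dim K_d|_X.
\end{align*}
All these polynomials vanish at the origin, and $M_0=\{0\}$. The functions in $G_d|_X$ are supported in $X'$, and those in $K_d|_X$ are supported in $X''$. The restriction map $M_d|_X\to M_d|_{X'}$ has kernel $K_d|_X$, so
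\[
\dim M_d|_X=m_d+k_d.
\]
Fix $d\ge1$. Let $\B_d$ and $\E_d$ consist of the elements $\beta$ of $\B$ and $\E$, respectively, with $|\beta|\le d\le|\beta|+N-1$.

First, consider the map $G_d|_X\to\R^{\B_d}$ that sends $p|_X$ to $([p]_\beta)_{\beta\in\B_d}$. It is well defined by Lemma~\ref{lem:descent}. It is onto because $x^\beta\in G_d$ for $\beta\in\B_d$. We have $\ell M_{d-1}\subseteq G_d$, and every monomial $x^\gamma$ occurring in an element of $\ell M_{d-1}$ has $|\gamma|_J\ge2$ or $|\gamma|>P$. Hence $(\ell M_{d-1})|_X$ lies in the kernel. This space has dimension $m_{d-1}$, because $X'$ is exactly the part of $X$ where $\ell\ne0$. Therefore
\begin{equation}\label{eq:step1}
g_d\ge m_{d-1}+|\B_d|.
\end{equation}

Second, consider the map $M_d|_X\to\R^{\E_d}$ that sends $p|_X$ to $([p]_\alpha)_{\alpha\in\E_d}$. For the same reasons, it is well defined and onto. Its kernel contains $G_d|_X$. We have $\lambda K_{d-1}\subseteq M_d$, and every monomial $x^\gamma$ occurring in an element of $\lambda K_{d-1}$ has $|\gamma|_J\ge1$ or $|\gamma|>P$. So the kernel also contains $(\lambda K_{d-1})|_X$, which has dimension $k_{d-1}$ because $\lambda$ has no zero in $X''$. These two subspaces of the kernel are supported in the disjoint sets $X'$ and $X''$, so their sum is direct. Therefore
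\begin{equation}\label{eq:step2}
m_d+k_d\ge g_d+k_{d-1}+|\E_d|.
\end{equation}

Substituting \eqref{eq:step1} in \eqref{eq:step2} yields
\begin{equation}\label{eq:increment}
\dim M_d|_X-\dim M_{d-1}|_X\ge|\B_d|+|\E_d|.
\end{equation}
We sum over $d=1,\dots,P+N-1$. Every $\beta\in\B\cup\E$ has $1\le|\beta|\le P$ and is counted exactly $N$ times. Hence
\[
|X\setminus\{0\}|\ge\dim M_{P+N-1}|_X\ge N(|\B|+|\E|).\qedhere
\]
\end{proof}

The origin is not counted, so the bound applies even when $f(x^0)$ is available for free.

Counting points by multiplying with a linear form that does not vanish on them is the method of \cite{CCG,CV}. To compare the results, apply Lemma~\ref{lem:exact}(iii) to $p(x)=(z_0+z^\top x)^{P+N-1}$. This writes all monomials $z_0^{N-1}z^\alpha$, $\alpha\in\A$, as combinations of the same $|X|$ powers of linear forms. If $R$ is the apolar algebra of these monomials, then \cite[Proposition 2.1]{CV} gives $|X|\ge\dim(LR/L^2R)$ for any one linear form $L$. That number is at most $\frac12\dim R$, which equals $\frac12N(2n+1)$ for an HVP. In Theorem~\ref{thm:lower}, two linear forms act on complementary parts of the stencil, and the spaces are chosen so that their contributions add.

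\subsection{Bounding from above}

Our construction is a Richardson extrapolation in which a condition on the scales removes one extra Taylor term.

\begin{definition}[Admissible scales]
Let $N\ge2$. Distinct non-zero real numbers $\tau_1,\dots,\tau_N$ are \emph{admissible scales} if $\sum_i1/\tau_i=0$. For such scales, put
\[
c_i=\prod_{k\ne i}\frac{\tau_k}{\tau_k-\tau_i},\qquad C_\tau=\sum_{i=1}^N|c_i|\,|\tau_i|^N.
\]
\end{definition}

One admissible choice is $\tau_i=1/i$ for $i<N$ and $\tau_N=-2/(N(N-1))$. The condition on the scales is known. It characterizes the univariate formulas for a first derivative that gain an order \cite{SV}, and a projective version appears in \cite[Remark 3.3]{CKOV}.

\begin{lemma}\label{lem:scales}
Admissible scales satisfy $\sum_ic_i=1$, and $\sum_ic_i\tau_i^k=0$ for $k=-1$ and for $1\le k\le N-1$.
\end{lemma}

\begin{proof}
By Lagrange interpolation, $\sum_ic_ig(\tau_i)=g(0)$ for every univariate polynomial $g$ of degree less than $N$. This covers $0\le k\le N-1$. For $k=-1$, let $\omega(s)=\prod_i(1-s/\tau_i)$ and take $g(s)=(1-\omega(s))/s$. Then $g(\tau_i)=1/\tau_i$ and $g(0)=-\omega'(0)=\sum_i1/\tau_i=0$.
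\end{proof}

\begin{proposition}[Extrapolation]\label{prop:upper}
Let $\D$ be a target of order $P$. Let $U\subset\R^n$ be finite, with weights $w_u$ such that
\begin{equation}\label{eq:base}
\sum_{u\in U}w_up(u)=\D p(0)\quad\text{for all }p\in\Pi_{P-2}+\Hh_P.
\end{equation}
Let $N\ge2$, let $\tau_1,\dots,\tau_N$ be admissible scales, and for $h>0$ define
\[
E_hf=\sum_{i=1}^N\frac{c_i}{(\tau_ih)^P}\sum_{u\in U}w_uf(x^0+\tau_ihu).
\]
Assume that $f$ is $C^{P+N}$ near a closed ball centered at $x^0$ that contains the sample points. Then
\begin{equation}\label{eq:general}
\|E_hf-\D f(x^0)\|\le\frac{C_\tau L_{\nabla^{P+N-1}f}}{(P+N)!}\left(\sum_{u\in U}\|w_u\|\,\|u\|^{P+N}\right)h^N.
\end{equation}
In particular, $\mu_N(\D)\le N|U|$, and $\mu_N(\D)\le N(|U|-1)+1$ if $0\in U$.
\end{proposition}

\begin{proof}
If $f(x^0+x)=p(x)$ with $p\in\Hh_k$, then
\[
E_hf=h^{k-P}\left(\sum_ic_i\tau_i^{k-P}\right)\left(\sum_uw_up(u)\right).
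\]
For $k\le P-2$, the last factor vanishes by \eqref{eq:base}. For $k=P-1$ and for $P<k\le P+N-1$, the middle factor vanishes by Lemma~\ref{lem:scales}. For $k=P$, the product is $\D p(0)$. So $E_h$ is exact on $\Pi_{P+N-1}$. Applying \eqref{eq:taylor} with $d=P+N-1$ at each sample point gives \eqref{eq:general}. The stencil used is $\bigcup_i\tau_iU$, which gives the counts.
\end{proof}

Note that \eqref{eq:base} imposes nothing in degree $P-1$. The formula on a single copy of $U$ may therefore diverge as $h\to0$. This freedom allows $U$ to be smaller than any order-1 stencil.

\section{Approximating a Hessian-vector product at least cost}\label{sec:hvp}

In this section, we define an approximation of $\nabla^2f(x^0)v$, bound its error, and prove that its cost is minimal.

\begin{definition}[Extrapolated Hessian-vector product]
Let $v\in\R^n$ be non-zero and put $\hat v=v/\|v\|$. Let $s^1,\dots,s^{n-1}$ complete $\hat v$ to an orthonormal basis. For $t\ne0$, write $f_t(u)=f(x^0+tu)$ and
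\[
\Phi(t)=\frac{\|v\|}{t^2}\left[\big(f_t(s^1+\hat v)-2f_t(s^1)+f_t(s^1-\hat v)\big)\hat v
+\frac12\sum_{j=1}^{n-1}\big(f_t(s^j+\hat v)-f_t(s^j-\hat v)\big)s^j\right].
\]
Given admissible scales $\tau_1,\dots,\tau_N$ and $h>0$, the \emph{extrapolated HVP} is
\[
\Phi_N(h)=\sum_{i=1}^Nc_i\Phi(\tau_ih).
\]
\end{definition}

\begin{theorem}[Exact cost of an HVP]\label{thm:hvp}
Let $v\in\R^n$ be non-zero and let $\D f(x^0)=\nabla^2f(x^0)v$. Then
\[
\mu_1(\D)=2n+1\qquad\text{and}\qquad\mu_N(\D)=N(2n-1)\quad\text{for all }N\ge2.
\]
For $N\ge2$, the minimum is attained by $\Phi_N$. If $f$ is $C^{N+2}$ near a closed ball centered at $x^0$ that contains the sample points, then
\begin{equation}\label{eq:hvp}
\|\Phi_N(h)-\nabla^2f(x^0)v\|\le\frac{2^{(N+2)/2}\,C_\tau}{(N+2)!}\sqrt{n+6}\;L_{\nabla^{N+1}f}\,\|v\|\,h^N.
\end{equation}
\end{theorem}

\begin{proof}
To compute $\mu_1$ and to bound $\mu_N$ from below, we may take $\A=\{e^1+e^j:1\le j\le n\}$. Then $\Ad$ consists of $0$, the $n$ vectors $e^j$, and $\A$. Proposition~\ref{prop:one} gives $\mu_1=2n+1$. Next, apply Theorem~\ref{thm:lower} with $J=\{2,\dots,n\}$. Here
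\[
\B=\{e^j,\ e^1+e^j:j\in J\},\qquad\E=\{2e^1\},
\]
so $\mu_N\ge N(2n-1)$.

For the upper bound, let $U=\{s^1\}\cup\{s^j\pm\hat v:1\le j\le n-1\}$, a set of $2n-1$ points. If $p(x)=c+\frac12x^\top Hx$ with $H$ symmetric, then
\[
p(s^1+\hat v)-2p(s^1)+p(s^1-\hat v)=\hat v^\top H\hat v,\qquad
\tfrac12\big(p(s^j+\hat v)-p(s^j-\hat v)\big)=(s^j)^\top H\hat v.
\]
Hence the weights in $\Phi$ satisfy \eqref{eq:base} with $P=2$, and Proposition~\ref{prop:upper} gives $\mu_N\le N(2n-1)$.

To obtain \eqref{eq:hvp}, apply \eqref{eq:general} to each coordinate of $\Phi_N(h)$ in the orthonormal basis $\hat v,s^1,\dots,s^{n-1}$. Put $a=2^{(N+2)/2}\ge4$. The sum $\sum_u|w_u|\,\|u\|^{N+2}$ equals $a\|v\|$ for the coordinate along each $s^j$. For the coordinate along $\hat v$, it equals $(2a+2)\|v\|\le\frac52a\|v\|$. The bound follows because $n-1+\frac{25}{4}\le n+6$.
\end{proof}

\begin{example}
The scales $(1,-1)$ and $(1,\frac12,-\frac13)$ are admissible. They give
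\[
\Phi_2(h)=\tfrac12\Phi(h)+\tfrac12\Phi(-h),\qquad
\Phi_3(h)=-\tfrac14\Phi(h)+\tfrac45\Phi(h/2)+\tfrac9{20}\Phi(-h/3).
\]
These formulas have orders 2 and 3, and they use $4n-2$ and $6n-3$ evaluations. For $n=2$ and $v=e^1$, the stencil of $\Phi_2$ is the six-point set $\{-1,0,1\}\times\{-1,1\}$.
\end{example}

Theorem~\ref{thm:hvp} shows that the GSH count of \cite{JP} is minimal and that the GCSH count exceeds the minimum by exactly one. For $\Phi_2$ as in the example, $C_\tau=1$ and the bound \eqref{eq:hvp} reads $\frac16\sqrt{n+6}\,L_{\nabla^3f}\|v\|h^2$. With orthogonal directions of length $h$, the GCSH has the same sampling radius, and the bound in \cite[Section 4]{JP} reads $2\sqrt n\,L_{\nabla^3f}\|v\|h^2$. Our constant is at least six times smaller, although this is due to tighter estimates of the Taylor remainders.

\section{Approximating subsets of the Hessian entries at least cost}\label{sec:entries}

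In this section, we treat the three subsets of entries studied in \cite[Section 3]{JP}. We read the conjectures made there in the sense of Definition~\ref{def:stencil}. The entry $(i,j)$ corresponds to the multi-index $e^i+e^j$.

\subsection{Approximating a row}

Row $i$ of the Hessian is the HVP with $v=e^i$, so Theorem~\ref{thm:hvp} applies directly.

\begin{corollary}
For one row of the Hessian, $\mu_1=2n+1$, and $\mu_N=N(2n-1)$ for all $N\ge2$.
\end{corollary}

This proves the order-1 conjecture of \cite[Section 3.3]{JP}. The order-2 value conjectured there is $n^2+n+1$ for $n\le3$ and $4n+1$ for $n\ge4$. For $n\ge3$, the HVP count of the same paper is already smaller. The correct value is $4n-2$ for all $n\ge2$.

\subsection{Approximating the off-diagonal entries}

Here the diagonal entries are unwanted unknowns. On sign vectors they merge with the constant term, as is familiar from two-level experimental designs \cite{BH}. The next theorem shows that this device is optimal.

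\begin{theorem}[Exact cost of the off-diagonal entries]\label{thm:off}
Let $\A=\{e^i+e^j:i<j\}$. Then
\[
\mu_1(\A)=\frac{n(n+1)}2+1\qquad\text{and}\qquad\mu_N(\A)=N\left(\binom n2+1\right)\quad\text{for all }N\ge2.
\]
\end{theorem}

\begin{proof}
We have $|\Ad|=1+n+\binom n2$, which gives $\mu_1$. In Theorem~\ref{thm:lower}, take $J=\{1\}$. Then $|\B|=n$ and $|\E|=\binom{n-1}2$, so $\mu_N\ge N(\binom n2+1)$.

Let $U$ be the set of $u\in\{-1,1\}^n$ with $u_1=1$ and at most two entries equal to $-1$. It has $\binom n2+1$ elements. On $U$, the polynomial $p(x)=c+\frac12x^\top Hx$ agrees with
\[
\left(c+\tfrac12\operatorname{tr}H\right)+\sum_{j\ge2}H_{1,j}x_j+\sum_{2\le i<j}H_{i,j}x_ix_j.
\]
In the variables $z_j=(1-x_j)/2$, $j\ge2$, this is a multilinear polynomial of degree at most 2, and $U$ becomes the set of 0--1 vectors with at most two ones. The values at these vectors determine, in turn, its constant, linear and quadratic coefficients. So each $H_{i,j}$ with $i<j$ is a linear function of $p|_U$. This is \eqref{eq:base}, and Proposition~\ref{prop:upper} completes the proof.
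\end{proof}

Thus the order-1 conjecture of \cite[Section 3.2]{JP} is true. The order-2 conjecture is false: the minimum is $n^2-n+2$, which is $2n-1$ less than the conjectured $n^2+n+1$.

\subsection{Approximating the diagonal and other patterns}

The diagonal belongs to a large family of patterns whose cost we determine either exactly or up to one evaluation.

\begin{theorem}[Cost of a pattern]\label{thm:pattern}
Let $\A$ be a set of Hessian entries and let $N\ge2$. Let $I$ be the set of indices occurring in $\A$, and let $J=\{j\in I:2e^j\notin\A\}$. Assume that no entry in $\A$ has both indices in $J$. Then
\[
N(|\A|+|J|)\le\mu_N(\A)\le N(|\A|+|J|)+1.
\]
If $J$ is empty, then $\mu_N(\A)=N|\A|+1$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, since $\B\cup\E=\A\cup\{e^j:j\in J\}$. For $p(x)=c+\frac12x^\top Hx$, we have
\[
H_{i,i}=2\big(p(e^i)-p(0)\big),\qquad H_{i,j}=p(e^i+e^j)-p(e^i)-p(e^j)+p(0)\quad(i\ne j).
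\]
For the entries in $\A$, these formulas use the origin and $|\A|+|J|$ other points. Proposition~\ref{prop:upper} gives the upper bound.

Now let $J$ be empty and put $a=|\A|$. Suppose that $X$ is an order-$N$ stencil with $|X|=Na$. We use the notation from the proof of Theorem~\ref{thm:lower}, where now $M_d=\Hh_2+\dots+\Hh_d$. That proof shows that $0\notin X$, so $\lambda$ has no zero in $X$. It also shows that \eqref{eq:increment} is an equality for $d\le N+1$, that is,
\begin{equation}\label{eq:tight}
\dim M_d|_X=(d-1)a\qquad(2\le d\le N+1).
\end{equation}

We first show that $X$ consists of $N$ points on each of $a$ lines. Since $N\ge2$, the coefficient map $M_3|_X\to\R^{\A}$ is well defined and onto, and its kernel has dimension $a$. The kernel contains $\Hh_3|_X$, which contains the $a$-dimensional space $(\lambda\Hh_2)|_X$. So $\Hh_3|_X=(\lambda\Hh_2)|_X$. Multiplying repeatedly by linear forms gives
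\begin{equation}\label{eq:forms}
\Hh_d|_X=(\lambda^{d-2}\Hh_2)|_X\qquad(d\ge2).
\end{equation}
Let $\R u^1,\dots,\R u^b$ be the distinct lines through the origin that meet $X$, with $\lambda(u^k)=1$. For large $d$ and each $k$, some product of $d$ linear forms equals 1 at $u^k$ and 0 at the other $u^l$. By \eqref{eq:forms}, there is $Q_k\in\Hh_2$ with the same values at $u^1,\dots,u^b$. The $Q_k|_X$ form a basis of $\Hh_2|_X$, so $b=a$. By \eqref{eq:tight}, $M_{N+1}|_X=\R^X$, while the restriction of $M_{N+1}$ to one of the lines has dimension $N$. Hence each line contains at most $N$, and therefore exactly $N$, points of $X$.

Next, we extract a formula supported on one line. The coefficient map $\Hh_2|_X\to\R^{\A}$ is onto, and both spaces have dimension $a$, so it is bijective. Thus the functional $p\mapsto2p(u^1)=(u^1)^\top\nabla^2p(0)u^1$ on $\Hh_2$ is a combination of the derivatives $\partial^\alpha p(0)$, $\alpha\in\A$. By Lemma~\ref{lem:exact}, there are real weights with
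\[
\sum_{x\in X}w_xp(x)=(u^1)^\top\nabla^2p(0)u^1\qquad\text{for all }p\in\Pi_{N+1}.
\]
For $k\ne1$ and $0\le i\le N-1$, the choice $p=Q_k\lambda^i$ gives $\sum_{x\in X\cap\R u^k}w_x\lambda(x)^{i+2}=0$. This is a non-singular Vandermonde system, so the weights vanish outside $\R u^1$.

Let $t_1u^1,\dots,t_Nu^1$ be the points of $X$ on that line, and put $\omega(s)=\prod_i(1-s/t_i)$. The choices $p=\omega(\lambda)$ and $p=\lambda\,\omega(\lambda)$ give $\omega''(0)=0$ and $\omega'(0)=0$. Then $\sum_it_i^{-2}=\omega'(0)^2-\omega''(0)=0$, which is impossible for real $t_i$.
\end{proof}

The last step is the obstruction to real roots used for binary monomials in \cite{BCG}. For $N\ge2$, Theorem~\ref{thm:pattern} gives $Nn+1$ for the diagonal, so the order-2 count $2n+1$ of \cite[Section 3.1]{JP} is minimal. It also gives the exact cost of every banded or block-diagonal part of a Hessian. For the whole matrix, it shows that the $n^2+n+1$ points used by the GCSH in \cite{HJP,JP} cannot be reduced.

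\section{Approximating order-$P$ tensor-vector products}\label{sec:tensor}

We now extend Theorem~\ref{thm:hvp} to derivatives of any order and to several vectors at once. The directions are lattice points, as in the interpolation of derivative tensors from univariate Taylor series \cite{GUW,Nei}.

\begin{theorem}[Exact cost of tensor-vector products]\label{thm:tensor}
Let $1\le r<n$ and let $v^1,\dots,v^r\in\R^n$ be linearly independent. Let $\D f(x^0)$ consist of all vectors
\[
\nabla^Pf(x^0)[v^{i_1},\dots,v^{i_{P-1}}]\in\R^n,\qquad i_1,\dots,i_{P-1}\in\{1,\dots,r\}.
\]
Put
\[
\rho=(n-r)\binom{r+P-1}{r}+\binom{r+P-1}{P}.
\]
Then $\mu_1(\D)=\rho+\binom{r+P-1}{r}$, and $\mu_N(\D)=N\rho$ for all $N\ge2$.
\end{theorem}

\begin{proof}
After a linear change of variables, $v^i=e^i$. With $J=\{r+1,\dots,n\}$, the target becomes $\A=\{\alpha:|\alpha|=P,\ |\alpha|_J\le1\}$. Let $\Gamma_d$ be the set of multi-indices $\gamma$ with $|\gamma|\le d$ and $|\gamma|_J=0$, so that $|\Gamma_d|=\binom{r+d}{r}$. In the notation of Theorem~\ref{thm:lower},
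\[
\B=\{e^j+\gamma:j\in J,\ \gamma\in\Gamma_{P-1}\},\qquad\E=\Gamma_P\setminus\Gamma_{P-1}.
\]
Hence $|\B|+|\E|=\rho$, and $\mu_N\ge N\rho$. Moreover, $\Ad$ is the disjoint union of $\B$, $\E$ and $\Gamma_{P-1}$, so Proposition~\ref{prop:one} gives $\mu_1$.

For the upper bound, view multi-indices as points of $\R^n$ and let
\[
U=\B\cup\{e^n+\gamma:\gamma\in\E\},
\]
a set of $\rho$ points. Weights satisfying \eqref{eq:base} exist if every $p\in\Pi_{P-2}+\Hh_P$ that vanishes on $U$ has $[p]_\alpha=0$ for all $\alpha\in\A$. Let $p$ be such a polynomial. For $j\in J$, consider $p_j(t)=p(e^j+t)$ as a polynomial in $t\in\R^r\times\{0\}$. Since $p$ has no terms of degree $P-1$, for $\gamma\in\Gamma_P$ we have
\begin{equation}\label{eq:coeff}
[p_j]_\gamma=[p]_\gamma\quad\text{if }|\gamma|=P,\qquad
[p_j]_\gamma=[p]_{\gamma+e^j}\quad\text{if }|\gamma|=P-1.
\end{equation}
A polynomial in $t$ of degree at most $d$ that vanishes on $\Gamma_d$ is zero, because its coefficients of highest degree are given by forward differences as in \eqref{eq:forward}. The polynomial $p_n$ vanishes on $\Gamma_P$, so $p_n=0$. By \eqref{eq:coeff}, $[p]_\gamma=0$ for $\gamma\in\E$, and every $p_j$ has degree at most $P-1$. As $p_j$ vanishes on $\Gamma_{P-1}$, it is zero too. By \eqref{eq:coeff} again, the remaining coefficients $[p]_\alpha$, $\alpha\in\A$, vanish. Proposition~\ref{prop:upper} now gives $\mu_N\le N\rho$.
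\end{proof}

For $N\ge2$, the optimal formula satisfies the error bound \eqref{eq:general}. With $r=1$, we have $\rho=P(n-1)+1$. In particular, $\nabla^3f(x^0)[v,v]$ costs exactly $3n+1$ evaluations at order 1 and $6n-4$ at order 2. With $P=2$, we have $\rho=(r+1)(2n-r)/2$. So for $r$ much smaller than $n$, each further HVP at the same point costs about half as much as the first.

\section{Allowing adaptive and randomized sampling}\label{sec:adaptive}

Definition~\ref{def:stencil} keeps the shape of the sample set fixed. With exact function values some such restriction is needed, since an order-1 formula run with step $h^N$ has error $O(h^N)$. In practice, tiny steps are ruled out by errors in the function values, and the step is chosen to balance these errors against the truncation error \cite{SXXN}. In this section, we drop all restrictions on the sample points and show that $\mu_N$ is still the exact cost.

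A \emph{method with budget $q$} is given a noise level $\varepsilon>0$ and chooses points $z^1,\dots,z^q\in\R^n$ one after another. At $z^i$, it receives the answer $f(z^i)+\eta_i(z^i)$, where the unknown measurable functions $\eta_i$ satisfy $|\eta_i|\le\varepsilon$. It then returns an estimate of $\D f(x^0)$. Each point, and the estimate, may be any measurable function of the earlier answers and of a random seed. Let $\err_q(\varepsilon)$ be the infimum, over all such methods, of the worst-case expected error over $f\in\F_{P+N}$ and over the $\eta_i$.

\begin{theorem}[Threshold for the optimal noise rate]\label{thm:adaptive}
Let $\D$ be a target of order $P$ and let $q\ge1$ be fixed.
\begin{enumerate}
\item[(i)] If $q\ge\mu_N(\D)$, then $\varepsilon^{-N/(P+N)}\err_q(\varepsilon)$ lies between two positive constants for $0<\varepsilon\le1$.
\item[(ii)] If $q<\mu_N(\D)$, then $\varepsilon^{-N/(P+N)}\err_q(\varepsilon)\to\infty$ as $\varepsilon\to0$.
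\end{enumerate}
\end{theorem}

\begin{proof}
Take $x^0=0$, and write $d=P+N$ and $h=\varepsilon^{1/d}$.

(i) The weights of Lemma~\ref{lem:exact}(iii), used with step $h$, give an error $O(h^N+\varepsilon h^{-P})=O(h^N)$. Conversely, fix $\psi\in\F_d$ with $\D\psi(0)\ne0$. The two functions $\pm\varepsilon\psi(x/h)$ lie in $\F_d$, and for both of them all answers may be 0. For one of them, the expected error is then at least $h^N\|\D\psi(0)\|$.

(ii) Fix $K>0$. We construct a linear family of functions whose dimension does not depend on $K$, and draw $f$ at random from it.

By Lemma~\ref{lem:exact}, for any $q$ points there is $p\in\Pi_{d-1}$ that vanishes at them and has $\|\D p(0)\|=K$. The inequality $|p|<1$ persists when the points are moved slightly. By compactness, for every $R>0$ there is a finite set $\mathcal P(R)\subset\Pi_{d-1}$ of polynomials with $\|\D p(0)\|=K$ and the following property: given at most $q$ points of norm at most $R$, some $p\in\mathcal P(R)$ has $|p|<1$ at all of them.

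For $|\gamma|<d$, put $\psi_\gamma(x)=x^\gamma\chi(x)$. For $p\in\Pi_{d-1}$, we have
\[
p(x)\chi(x/R)=\sum_{|\gamma|<d}\left([p]_\gamma R^{|\gamma|-d}\right)R^d\psi_\gamma(x/R),
\]
and the coefficients in parentheses tend to zero as $R\to\infty$. Choose $1=R_0<R_1<\dots<R_{q+1}$ successively, so that this coefficient vector has norm at most 1 when $R=R_k$ and $p\in\mathcal P(R_{k-1})$. For a vector $\xi=(\xi_{k,\gamma})$ of dimension $(q+1)\dim\Pi_{d-1}$, define
\[
\phi_\xi(x)=\sum_{k=1}^{q+1}\sum_{|\gamma|<d}\xi_{k,\gamma}R_k^d\,\psi_\gamma(x/R_k).
\]
Given any points $y^1,\dots,y^q\in\R^n$, one of the $q+1$ shells $R_{k-1}<\|x\|\le R_k$ contains none of them. Choose $p\in\mathcal P(R_{k-1})$ for those of norm at most $R_{k-1}$. The function $p(x)\chi(x/R_k)$ vanishes at the others. It therefore equals $\phi_\zeta$ for a vector $\zeta$ with
\begin{equation}\label{eq:zeta}
\|\zeta\|\le1,\qquad|\phi_\zeta(y^i)|\le1\quad(1\le i\le q),\qquad\|\D\phi_\zeta(0)\|=K.
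\end{equation}

Now let $\varepsilon$ be so small that $hR_{q+1}\le1$, and put $f_\xi(x)=\varepsilon\phi_\xi(x/h)$. The derivatives of $f_\xi$ of order at most $d$ are bounded by $C_0\|\xi\|_1$, where $C_0$ depends only on $n$, $d$ and $\chi$. Take constant noise functions $\eta_i=\varepsilon\nu_i$. Let all entries of $\xi$ and $\nu$ be independent centered Gaussians with variance $\sigma^2$. We can choose $\sigma>0$, independently of $K$ and $\varepsilon$, so that the event
\[
\Omega=\{C_0\|\xi\|_1\le1,\ \|\nu\|_\infty\le1\}
\]
has probability at least $\frac34$. On $\Omega$, we have $f_\xi\in\F_d$ and $|\eta_i|\le\varepsilon$.

Run any method on this random instance, and condition on its seed. Write the answers as $\varepsilon t_1,\dots,\varepsilon t_q$, and define vectors $a^i$ by the identity $(a^i)^\top\xi=\phi_\xi(z^i/h)$. Each $a^i$ depends only on $t_1,\dots,t_{i-1}$. The joint density of $(\xi,t)$ is proportional to
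\[
\exp\left(-\frac1{2\sigma^2}\Big(\|\xi\|^2+\sum_{i=1}^q\big(t_i-(a^i)^\top\xi\big)^2\Big)\right).
\]
Given the answers, $\xi$ is therefore Gaussian with covariance $\sigma^2W^{-1}$, where $W=\Id+\sum_ia^i(a^i)^\top$.

Take $\zeta$ from \eqref{eq:zeta} for the points $y^i=z^i/h$, so that $\zeta^\top W\zeta\le q+1$. Let $\theta$ be the unit vector $\D\phi_\zeta(0)/K$, and define $b$ by the identity $b^\top\xi=\theta^\top\D\phi_\xi(0)$. By the Cauchy--Schwarz inequality,
\[
K^2=(b^\top\zeta)^2\le(b^\top W^{-1}b)(\zeta^\top W\zeta).
\]
So the conditional standard deviation of $b^\top\xi$ is at least $s=\sigma K/\sqrt{q+1}$. Such a Gaussian lies within $s/2$ of a given number with probability at most $1/\sqrt{2\pi}<\frac12$. The estimate is fixed by the conditioning, and $\D f_\xi(0)=h^N\D\phi_\xi(0)$. Hence the error is at least $h^Ns/2$ with probability at least $\frac12$.

With probability at least $\frac14$, this happens together with $\Omega$. By averaging, some fixed $(\xi,\nu)\in\Omega$ gives an expected error of at least $h^Ns/8$. Thus
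\[
\liminf_{\varepsilon\to0}h^{-N}\err_q(\varepsilon)\ge\frac{\sigma K}{8\sqrt{q+1}}.
\]
Since $K$ is arbitrary and $\sigma$ does not depend on it, (ii) follows.
\end{proof}

For example, on $\F_4$ no fixed budget recovers an HVP at a better rate than $\varepsilon^{1/2}$. The formula $\Phi_2$ reaches this rate with $4n-2$ evaluations, and no method with $4n-3$ evaluations does.

\section{Conclusion}\label{sec:conclusion}

In Section~\ref{sec:hvp}, we showed that an HVP costs exactly $2n+1$ function evaluations at order 1 and $N(2n-1)$ at every order $N\ge2$. In Section~\ref{sec:entries}, the same tools confirmed the two order-1 conjectures of \cite{JP} and gave the correct values in place of the two order-2 conjectures. Section~\ref{sec:tensor} gave the exact cost of tensor-vector products of every order, for any number of vectors smaller than $n$. By Section~\ref{sec:adaptive}, neither adaptivity nor randomization lowers these counts when the aim is the optimal rate in the noise level.

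Several questions are not answered here. Theorem~\ref{thm:tensor} does not cover the matrix $\nabla^3f(x^0)[v]$ or the full tensor $\nabla^Pf(x^0)$ for $P\ge3$. We have not found $\mu_N$, $N\ge2$, for an arbitrary set of Hessian entries. Finally, Theorem~\ref{thm:adaptive} shows that the optimal rate is lost below the threshold, but it does not identify the best rate that remains.

\begin{thebibliography}{99}

\bibitem{BCG} M.~Boij, E.~Carlini and A.~V. Geramita, \emph{Monomials as sums of powers: the real binary case}, Proc. Amer. Math. Soc., 139 (2011), pp.~3039--3043.

\bibitem{BH} G.~E.~P. Box and J.~S. Hunter, \emph{The $2^{k-p}$ fractional factorial designs, Part I}, Technometrics, 3 (1961), pp.~311--351.

\bibitem{CCG} E.~Carlini, M.~V. Catalisano and A.~V. Geramita, \emph{The solution to the Waring problem for monomials and the sum of coprime monomials}, J. Algebra, 370 (2012), pp.~5--14.

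\bibitem{CKOV} E.~Carlini, M.~Kummer, A.~Oneto and E.~Ventura, \emph{On the real rank of monomials}, arXiv:1602.01151, 2016.

\bibitem{CV} E.~Carlini and E.~Ventura, \emph{A note on the simultaneous Waring rank of monomials}, arXiv:1711.00089, 2017.

\bibitem{CHR} Y.~Chen, W.~Hare and L.~Roberts, \emph{Accuracy and relationships of quadratic models in derivative-free optimization}, arXiv:2605.12819, 2026.

\bibitem{CSV} A.~R. Conn, K.~Scheinberg and L.~N. Vicente, \emph{Introduction to Derivative-Free Optimization}, SIAM, Philadelphia, 2009.

\bibitem{DS1} O.~Davydov and R.~Schaback, \emph{Minimal numerical differentiation formulas}, arXiv:1611.05001, 2016.

\bibitem{DS2} O.~Davydov and R.~Schaback, \emph{Optimal stencils in Sobolev spaces}, arXiv:1611.04750, 2016.

\bibitem{FZ} S.~Fang and H.~Zeng, \emph{Efficient numerical evaluation of arbitrary high-order partial derivatives via algebraic decomposition}, arXiv:2611.02948, 2026.

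\bibitem{GJM} M.~Ga{\l}\k{a}zka, J.~Jung and H.~Moon, \emph{Simultaneous Waring problems for binary forms and the geometry of rational curves}, arXiv:2611.32267, 2026.

\bibitem{GUW} A.~Griewank, J.~Utke and A.~Walther, \emph{Evaluating higher derivative tensors by forward propagation of univariate Taylor series}, Math. Comp., 69 (2000), pp.~1117--1130.

\bibitem{HJP} W.~Hare, G.~Jarry-Bolduc and C.~Planiden, \emph{A matrix algebra approach to approximate Hessians}, arXiv:2304.03222, 2023.

\bibitem{JP} G.~Jarry-Bolduc and C.~Planiden, \emph{Using generalized simplex methods to approximate derivatives}, arXiv:2310.16997, 2023.

\bibitem{Nei} R.~D. Neidinger, \emph{Directions for computing truncated multivariate Taylor series}, Math. Comp., 74 (2005), pp.~321--340.

\bibitem{Nes} Yu.~Nesterov, \emph{Superfast second-order methods for unconstrained convex optimization}, J. Optim. Theory Appl., 191 (2021), pp.~1--30.

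\bibitem{NW} J.~Nocedal and S.~J. Wright, \emph{Numerical Optimization}, 2nd ed., Springer, New York, 2006.

\bibitem{SV} B.~Sadiq and D.~Viswanath, \emph{Finite difference weights, spectral differentiation, and superconvergence}, Math. Comp., 83 (2014), pp.~2403--2427.

\bibitem{SXXN} H.-J.~M. Shi, Y.~Xie, M.~Q. Xuan and J.~Nocedal, \emph{Adaptive finite-difference interval estimation for noisy derivative-free optimization}, arXiv:2110.06380, 2021.

\end{thebibliography}
\end{document}
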